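# Exact representation capabilities of measure-preserving coupling flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure-preserving neural networks are known to be dense among measure-preserving maps. This paper shows that, at continuous depth and for smooth targets, density can be replaced by equality, even if only one coordinate is trained. For $D\ge2$, every smooth embedding of a closed ball in $\mathbb R^D$ with Jacobian determinant $1$ is exactly the time-one map of a scalar equation $x^{(D)}=F(t,x,\dots,x^{(D-2)})$ with smooth $F$. In particular, every area- and orientation-preserving diffeomorphism of the disc is the period map of a Newton equation $\ddot x=F(t,x)$. The underlying local theorem also realizes prescribed Poincaré maps by geodesic flows on surfaces. As a consequence, the round metric on $S^2$ is a $C^\infty$ limit of Riemannian metrics with positive Liouville entropy, and there are strictly convex surfaces with positive Liouville entropy.

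**Keywords:** measure-preserving, neural networks, dynamical systems, exact controllability, geodesic flows

## 1. Introduction

A deep residual network can be read as a discretized differential equation, and its architecture decides which vector fields are available. The additive coupling layers of NICE (Dinh et al., 2015) and RevNets (Gomez et al., 2017) allow only shears. These networks are therefore invertible and preserve Lebesgue measure, which makes them natural models for divergence-free dynamics.

Their expressive power has been studied through density theorems. Zhu, Jin and Tang (2022) prove that they approximate divergence-free flow maps uniformly, and bounded injective measure-preserving maps in $L^p$. The key step is a lemma of Turaev (2003): forcing a harmonic oscillator by a small potential for one period reproduces any polynomial Hamiltonian to first order. Related density theorems are due to Teshima et al. (2020), Berger and Turaev (2022), Kazandjian et al. (2025), and Agrachev and Kazandjian (2026).

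Density does not say whether the weights can converge as the error tends to zero. Nor does it transfer long-time behaviour, since an arbitrarily small error can destroy a property such as ergodicity. Exact controllability is known when the control may depend on the whole state (Agrachev and Caponigro, 2009; see also Raginsky, 2024). But a coupling layer, like a Newtonian force, cannot see the coordinate that it changes. To our knowledge it was unknown, even in the plane, which maps such a force produces exactly.

This paper answers that question for
$$
x^{(D)}=F\big(t,x,\dot x,\dots,x^{(D-2)}\big),\qquad x\in\mathbb R, \tag{1}
$$
which is the continuous-depth form of a measure-preserving network with one trained coordinate. By Liouville's theorem the flow of (1) preserves volume. We prove the converse: on a ball, this is the only restriction on a smooth orientation-preserving embedding. Small changes of the target are produced by small changes of the control, in all derivatives.

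The local theorem allows the control to enter nonlinearly, so it also applies to the conformal factor of a Riemannian surface. Combined with the solution of Herman's entropy conjecture by Berger and Turaev (2019), it yields positively curved metrics on $S^2$ with positive Liouville entropy. We know of no earlier example.

Section 2 fixes notation and the architecture. Section 3 states the results, and Section 4 discusses their sources and scope. Section 5 contains the proofs, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations and definitions

- Smooth means $C^\infty$, up to the boundary on closed balls. We write $\|\cdot\|_k$ for the $C^k$ norm and $J_\Phi$ for the Jacobian of $\Phi$.
- $\Pi:\mathbb R^D\to\mathbb R^{D-1}$ deletes the last coordinate. We set $E_{ij}=e_ie_j^\top$ and $N=\sum_{i<D}E_{i,i+1}$.
- $\mathbb A$ is the space of antisymmetric $D\times D$ matrices, with an inner product $\langle\cdot,\cdot\rangle$. We set $v\wedge w=vw^\top-wv^\top$ and $\Omega=e_{D-1}\wedge e_D$.
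- For an $\mathbb A$-valued function $S$, $(\operatorname{div}S)_i=\sum_j\partial_jS_{ij}$. This vector field is divergence-free. In particular, $\operatorname{div}(H\Omega)=\Omega\nabla H$ is Hamiltonian in the last two variables.

We use two standard identities. If $\Phi$ is a local diffeomorphism and $\rho=\det J_\Phi$, naturality of the exterior derivative gives
$$
\rho\,J_\Phi^{-1}\,(\operatorname{div}S)\circ\Phi=\operatorname{div}\big(\rho\,J_\Phi^{-1}(S\circ\Phi)J_\Phi^{-\top}\big). \tag{2}
$$
If $Y$ is divergence-free on a ball centred at $0$, the Poincaré lemma gives
$$
Y=\operatorname{div}(\mathcal SY),\qquad (\mathcal SY)(y)=\int_0^1s^{D-2}\,Y(sy)\wedge y\,ds. \tag{3}
$$

**Definition 1.** For compact $U\subset\mathbb R^D$, $\mathcal{VF}(U)$ is the set of flow maps $U\to\mathbb R^D$ of smooth time-dependent divergence-free vector fields on $\mathbb R^D$.

**Definition 2** (Hamilton, 1982). A continuous map $\mathcal P$ between spaces of smooth functions is *tame* if, near each point, $\|\mathcal P(f)\|_k\le C_k(1+\|f\|_{k+r})$ for some $r$ and all $k$. It is *smooth tame* if it is smooth and it and all its derivatives are tame.

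### 2.2. Measure-preserving neural networks of continuous depth

With $y=(x,\dot x,\dots,x^{(D-1)})^\top$, equation (1) reads
$$
\dot y=Ny+F(t,\Pi y)\,e_D .
$$
We denote by $\mathcal C_T(U)$ the set of its time-$T$ maps, restricted to $U$, for $F\in C_c^\infty((0,T)\times\mathbb R^{D-1})$.

Let $N'$ be the analogue of $N$ in dimension $D-1$. Put $w=e^{-tN'}\Pi y$, $p=y_D$ and $\alpha(t)=e^{-tN'}e_{D-1}$. The equation becomes
$$
\dot w=\alpha(t)\,p,\qquad \dot p=\tilde F(t,w),\qquad \tilde F(t,w)=F(t,e^{tN'}w). \tag{4}
$$
Splitting (4) with step $1/n$ gives the additive coupling modules
$$
(w,p)\mapsto\big(w+\tfrac1n\alpha(\tfrac jn)p,\ p\big),\qquad
(w,p)\mapsto\big(w,\ p+\tfrac1nf_j(w)\big),\qquad 0\le j<n. \tag{5}
$$
These have the form studied by Zhu, Jin and Tang (2022). Here the first module is linear and frozen, and only the scalar functions $f_j$ are trained.

## 3. Main results

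**Theorem 1.** *Let $D\ge2$, $T>0$, and let $U\subset\mathbb R^D$ be compact. Then*
$$
\mathcal C_T(U)=\mathcal{VF}(U).
$$
*If $U$ is a closed ball, both sets consist exactly of the smooth embeddings $\psi:U\to\mathbb R^D$ with $\det J_\psi=1$.*

Theorem 1 rests on a local statement. Let $A(t)$, $0\le t\le T$, be a smooth family of traceless matrices. Let $\dot M=AM$ with $M(0)=I$, and set
$$
\gamma(t)=M(t)^{-1}e_D,\qquad W_0(t)=M(t)^{-1}\Omega M(t)^{-\top}.
$$

**Assumption 1.** For each $\zeta\in\mathbb R^D\setminus\{0\}$, the matrices $W_0(t)$ span $\mathbb A$ as $t$ ranges over the simple zeros of $\zeta\cdot\gamma(t)$ in $(0,T)$.

When $D=2$ we have $W_0=\Omega$, so one simple zero suffices. The harmonic oscillator with $T=2\pi$ is an example.

Let $h(\varepsilon,t,y,v)$ be smooth near $\{0\}\times[0,T]\times\mathbb R^D\times\mathbb R$, with $h(0,t,y,v)=v$. For a potential $V(t,u)$, $u\in\mathbb R^{D-1}$, let $\varphi_t^V$ be the flow of
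$$
\dot y=A(t)y+\Omega\,\nabla_y\big[h(\varepsilon,t,y,V(t,\Pi y))\big]. \tag{6}
$$

**Theorem 2.** *Suppose that Assumption 1 holds and that $U$ is a closed ball centred at $0$. There is a compact set $X_0\subset(0,T)\times\mathbb R^{D-1}$ such that the following holds for each sufficiently small $|\varepsilon|$. Every smooth $\psi:U\to\mathbb R^D$ with $\det J_\psi=1$ that is sufficiently $C^\infty$-close to $\varphi_T^0|_U$ satisfies*
$$
\psi=\varphi^V_T|_U
$$
*for a smooth $V$ supported in $X_0$. Moreover, $\|V\|_k\le C_k\|\psi-\varphi_T^0\|_{k+r}$ for all $k$, with $r$ and $C_k$ independent of $\psi$.*

For networks, Theorem 1 provides a single smooth control that serves every depth.

**Corollary 1.** *Let $\psi\in\mathcal{VF}(U)$ with $U$ a closed ball, and let $k\ge1$. There is $C$ such that, for every $n$, some network $\psi_n$ of the form (5) with sigmoid networks $f_j$ satisfies $\|\psi-\psi_n\|_k\le C/n$. All partial compositions of $\psi_n$ have $C^k(U)$ norm at most $C$.*

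Because the representation is exact, it also carries over the dynamics of the target.

**Corollary 2.** *Every smooth area- and orientation-preserving diffeomorphism of a closed disc is the restriction of the period map of an equation $\ddot x=F(t,x)$, with $F$ smooth and $1$-periodic in $t$. There are also $2\pi$-periodic forces $F$, arbitrarily small in $C^\infty$, such that the period map of $\ddot x+x=F(t,x)$ has an invariant disc with positive metric entropy.*

We next turn to surfaces. Let $c$ be a simple closed two-sided geodesic of length $T$ for a metric $g_0$, with Fermi coordinates $(t,x)$. The unit covectors over $\{t=0\}$ with $p_t>0$ have coordinates $(x,p_x)$. Following nearby geodesics once around $c$ defines the area-preserving Poincaré map near $(0,0)$.

**Theorem 3.**

1. *Suppose that $c(0)$ is conjugate to $c(t_1)$ for some $0<t_1<T$. Then there is a closed disc $U'$ about $(0,0)$ with the following property. Every area-preserving map $\psi$ on $U'$ that is sufficiently $C^\infty$-close to the Poincaré map of $g_0$ is exactly the Poincaré map of a metric $g$ conformal to $g_0$. Moreover, $g\to g_0$ in $C^\infty$ as $\psi$ tends to the Poincaré map of $g_0$.*
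2. *On any surface, every smooth area- and orientation-preserving diffeomorphism of the closed disc is smoothly conjugate to a first-return map of the geodesic flow of some Riemannian metric.*

**Corollary 3.** *The round metric on $S^2$ is a $C^\infty$ limit of Riemannian metrics whose geodesic flows have positive entropy with respect to Liouville measure. In particular, there are smooth strictly convex closed surfaces in $\mathbb R^3$ with positive Liouville entropy.*

## 4. Discussions

### 4.1. Relation to earlier work

For the harmonic oscillator, the first-order effect of a potential $V$ is the Hamiltonian
$$
\int_0^{2\pi}V(t,\,q\cos t+p\sin t)\,dt .
$$
This is the back-projection operator of tomography. Turaev's lemma inverts it on polynomials. To obtain equality, we invert it on smooth functions along every nearby nonlinear flow, and then apply the Nash–Moser theorem.

The combination of the Nash–Moser theorem with a Radon transform whose normal operator is pseudodifferential goes back to Guillemin's (1976) construction of Zoll metrics; see also Ambrozio et al. (2021). Surjectivity of a back-projection also appears in Pestov and Uhlmann (2005). Here the method is used to prescribe an arbitrary flow map. For $D\ge3$, Assumption 1 lets us solve for the potential $S$ in (3), so that no divergence constraint enters the linear problem.

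For Riemannian metrics, Klingenberg and Takens (1972) prescribe small changes of finite jets of the Poincaré map, whereas Theorem 3 prescribes the map on a disc. Burago and Ivanov (2016) obtain exact realizations, and positive entropy near the round $S^4$, with Finsler metrics, which may be perturbed locally in phase space. The positive entropy metrics on $S^2$ of Donnay (1988) and Burns and Gerber (1989) have regions of negative curvature. In positive curvature, Knieper and Weiss (1994) obtain positive topological entropy.

### 4.2. Application scopes of the representation theory

The control in Theorem 2 has $D$ variables, counting time. This number cannot be lowered if the loss of derivatives is to stay fixed. Indeed, place or omit a small twist in each of about $\delta^{-D/(k+r)}$ disjoint balls. This gives $\exp(c\delta^{-D/(k+r)})$ targets that are $\delta$-separated and lie in a small $C^{k+r}$ ball. A $C^k$-bounded family of controls in $D'<D$ variables has a $\delta$-net in $C^1$ of size $\exp(C\delta^{-D'/(k-1)})$. By Grönwall's inequality, the two counts are incompatible for large $k$.

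Hence the estimate in Theorem 2 has no analogue for Newton's equation with $m\ge2$ degrees of freedom, where $m+1<2m$. We do not know whether some smooth potential nevertheless realizes each symplectic map in that case.

Theorem 3 controls only the geodesics through $U'$. Corollary 3 therefore gives positive entropy on an invariant set of positive measure, and does not assert ergodicity.

## 5. Proofs

### 5.1. Properties of linear coupling flows and of the targets

**Lemma 1.** *For $a\in C_c^\infty((0,T);\mathbb R^{D-1})$, let $A(t)=N+e_Da(t)^\top\Pi$.*

1. *Every element of $SL_D(\mathbb R)$ equals $M(T)$ for some $T$ and $a$.*
2. *One can choose $T$ and $a$ so that $M(T)=I$ and Assumption 1 holds.*

*Proof.* (1) The set $\mathcal R$ of attainable matrices is a semigroup, since controls can be concatenated. Approximating constant controls in $L^1$ shows that $\overline{\mathcal R}$ contains $\exp t(N+e_Da^\top\Pi)$ for all $t\ge0$ and constant $a$. Replacing $a$ by $a/t$ and letting $t\to0$ gives $\exp(\mathbb RE_{Dj})\subset\overline{\mathcal R}$ for $j<D$.

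Choose $a$ so that the companion matrix $A_0=N+e_Da^\top\Pi$ has eigenvalues $\pm i,\dots,\pm\lfloor D/2\rfloor i$, together with $0$ if $D$ is odd. Then $e^{2\pi A_0}=I$, so $\exp(\mathbb RA_0)\subset\overline{\mathcal R}$. Thus $\overline{\mathcal R}$ contains the connected group whose Lie algebra is generated by $N$ and the $E_{Dj}$, $j<D$.

We have $[N,E_{ij}]=E_{i-1,j}-E_{i,j+1}$ for $j<i$. By descending induction on $i$, this algebra contains all traceless lower triangular matrices. Brackets with diagonal matrices then separate the summands $E_{i,i+1}$ of $N$. So the algebra is $\mathfrak{sl}_D$, and $\mathcal R$ is dense.

The conjugates of $E_{D1}$ span $\mathfrak{sl}_D$. By density and concatenation, some trajectory therefore has interior times $t_j$ such that the matrices $M(t_j)^{-1}E_{D1}M(t_j)$ span $\mathfrak{sl}_D$. The formula
$$
\delta M(T)=M(T)\int_0^TM^{-1}e_D\,\delta a^\top\Pi M\,dt
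$$
shows that $a\mapsto M(T)$ is a submersion at that control. Hence $\mathcal R$ contains a nonempty open set $O$. For any $L\in SL_D(\mathbb R)$, the open set $O^{-1}L$ meets $\mathcal R$, so $L\in\mathcal R$.

(2) Here $\dot\gamma=-M^{-1}e_{D-1}$, so $W_0=\gamma\wedge\dot\gamma$. Fix a unit vector $\zeta$. The matrices $v\wedge v'$ with $v\neq0$, $\zeta\cdot v=0$ and $\zeta\cdot v'\ne0$ span $\mathbb A$. Choose finitely many such pairs that span.

After rescaling $v'$, each pair equals $(M^{-1}e_D,-M^{-1}e_{D-1})$ for some $M\in SL_D(\mathbb R)$. By part 1, there is a loop based at $I$ that visits all these matrices. It satisfies Assumption 1 at $\zeta$, and also near $\zeta$ because simple zeros persist. Cover the unit sphere by finitely many such neighbourhoods and concatenate the loops. $\square$

**Lemma 2.** *If $U$ is a closed ball, every smooth embedding $\psi:U\to\mathbb R^D$ with $\det J_\psi=1$ belongs to $\mathcal{VF}(U)$. For any compact $U$ and $\psi\in\mathcal{VF}(U)$, there is a closed ball $B\supset U$ centred at $0$ such that $\psi$ is the restriction of finite compositions of volume-preserving diffeomorphisms of $B$ that are arbitrarily $C^\infty$-close to the identity.*

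*Proof.* For the first claim, centre $U$ at $0$. The maps $s\psi(0)+(\psi(sy)-\psi(0))/s$ join $J_\psi(0)$ to $\psi$, and $SL_D(\mathbb R)$ is connected. This gives a smooth path $\psi_s$ of volume-preserving embeddings from the identity to $\psi$.

The field $J_{\psi_s}^{-1}\partial_s\psi_s$ is divergence-free on $U$. By (2) and (3), the velocity $\partial_s\psi_s\circ\psi_s^{-1}$ equals $\operatorname{div}S_s$ on $\psi_s(U)$, with $S_s$ jointly smooth. Extend $S_s$ smoothly to $[0,1]\times\mathbb R^D$. The flow of $\operatorname{div}S_s$ then realizes $\psi$.

For the second claim, write the generating field as $\operatorname{div}S_s$ by (3). Cut off $S_s$ outside a neighbourhood of the trajectories starting in $U$. Let $B$ contain $U$ and the support, and subdivide the time interval. $\square$

### 5.2. A right inverse for the linearized flow map

We use the calculus of Hamilton (1982, Part II). The following operations are smooth tame, as are their compositions: nonlinear differential operators, composition of maps, inversion of diffeomorphisms, integration in a parameter, and linear extension from a ball. Additional parameters in compact intervals or balls are allowed.

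Let $U$ be a closed ball centred at $0$. For $\theta=(\theta_1,\theta_2)\in C^\infty([0,T]\times U;\mathbb R^D\times\mathbb A)$, put
$$
z(t,y)=y+\theta_1(t,y),\qquad W(t,y)=W_0(t)+\theta_2(t,y),\qquad P_t=\Pi M(t),
$$
and define the weighted back-projection
$$
(\mathcal L_\theta V)(y)=\int_0^TW(t,y)\,V\big(t,P_tz(t,y)\big)\,dt. \tag{7}
$$
We will show that $\mathcal L_\theta$ maps onto $C^\infty(U;\mathbb A)$ for small $\theta$. Below, "homogeneous" means positively homogeneous, and $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex matrices.

**Lemma 3.** *Under Assumption 1, there are finitely many open cones $O_j\subset\mathbb R^D\setminus\{0\}$ and smooth $0$-homogeneous functions $\tau_j:O_j\to(0,T)$ and $c_j:\mathbb R^D\setminus\{0\}\to\mathbb A$, with $\operatorname{supp}c_j\subset O_j$, such that*
$$
\sum_jW_0(\tau_j(\zeta))\,\langle c_j(\zeta),S\rangle=S\qquad(S\in\mathbb A). \tag{8}
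$$
*There is also an $\mathbb A$-valued function $b(t,\eta)$ that is smooth and $1$-homogeneous in $\eta\in\mathbb R^{D-1}\setminus\{0\}$, vanishes for $t$ outside a compact interval $I_0\subset(0,T)$, and satisfies*
$$
\iint b(t,\eta)\,w(t,P_t^\top\eta)\,d\eta\,dt=\sum_j\int c_j(\zeta)\,w(\tau_j(\zeta),\zeta)\,d\zeta \tag{9}
$$
*for every continuous scalar function $w(t,\zeta)$ that decays rapidly in $\zeta$, uniformly in $t$.*

*Proof.* At a given unit vector $\zeta$, choose simple zeros of $\zeta\cdot\gamma$ at which the values of $W_0$ form a basis of $\mathbb A$. These zeros continue to smooth functions $\tau_j$ on a conic neighbourhood, where they still give a basis. The dual bases, multiplied by a partition of unity on the sphere, give the $c_j$ and (8).

The last component of $M(\tau_j(\zeta))^{-\top}\zeta$ is $\zeta\cdot\gamma(\tau_j(\zeta))=0$. Therefore the map
$$
\zeta\mapsto\big(\tau_j(\zeta),\ \Pi M(\tau_j(\zeta))^{-\top}\zeta\big)
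$$
has the smooth left inverse $(t,\eta)\mapsto P_t^\top\eta$. Its source and target both have dimension $D$, so it is a diffeomorphism onto an open set.

Define $b\,dt\,d\eta$ as the sum of the push-forwards of $c_j\,d\zeta$ under these maps. This gives (9). The function $b$ is $1$-homogeneous because the Jacobian determinant of $(t,\eta)\mapsto P_t^\top\eta$ is linear in $\eta$. $\square$

Let $\kappa(y,y',\xi)$ be a matrix-valued amplitude that is smooth for $\xi\ne0$ and $0$-homogeneous in $\xi$. For $S\in C_c^\infty$, write
$$
\operatorname{Op}(\kappa)S(y)=(2\pi)^{-D}\int\Big(\int e^{i\xi\cdot(y-y')}\kappa(y,y',\xi)S(y')\,dy'\Big)d\xi .
$$
Norms of $\kappa$ are taken on $|\xi|=1$.

**Lemma 4.** *Fix a closed ball $B_1$ and put $d=2D+1$. Consider amplitudes $\kappa$ supported in $\{y,y'\in B_1\}$ with $\|\kappa\|_d$ sufficiently small. For each smooth $S_0$ supported in $B_1$, the equation*
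$$
S+\operatorname{Op}(\kappa)S=S_0
$$
*has a unique smooth solution supported in $B_1$. The map $(\kappa,S_0)\mapsto S$ is smooth tame.*

*Proof.* Take the Fourier transform of $\kappa$ in $(y,y')$. This expresses $\operatorname{Op}(\kappa)$ as an integral over $(\beta,\beta')\in\mathbb R^{2D}$ of Fourier multipliers placed between multiplications by $e^{i\beta\cdot y}$ and $e^{i\beta'\cdot y'}$. The multipliers are bounded by $C\|\kappa\|_d(1+|\beta|+|\beta'|)^{-d}$, which is integrable. Thus
$$
\|\operatorname{Op}(\kappa)\|_{L^2\to L^2}\le C\|\kappa\|_d .
$$
Require this norm to be at most $1/2$. Then there is a unique solution $S\in L^2$, and the equation shows that it is supported in $B_1$.

Translating $S$ by $a\in\mathbb R^D$ gives the solution for the amplitude $\kappa(y+a,y'+a,\xi)$ and the translated $S_0$. This solution depends smoothly on $a$ in $L^2$. Hence $S\in H^\ell$ for all $\ell$.

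Integration by parts gives
$$
\partial_i\operatorname{Op}(\kappa)=\operatorname{Op}(\kappa)\partial_i+\operatorname{Op}\big((\partial_{y_i}+\partial_{y_i'})\kappa\big).
$$
Differentiating the equation and inverting $I+\operatorname{Op}(\kappa)$ in $L^2$, we obtain
$$
\|S\|_{H^\ell}\le C_\ell\Big(\|S_0\|_{H^\ell}+\sum_{j=1}^\ell\|\kappa\|_{d+j}\|S\|_{H^{\ell-j}}\Big).
$$
Induction on $\ell$ and the interpolation inequalities yield
$$
\|S\|_{H^\ell}\le C_\ell\big(\|S_0\|_{H^\ell}+\|\kappa\|_{d+\ell}\|S_0\|_{L^2}\big).
$$
Note that the smallness condition on $\kappa$ does not depend on $\ell$.

By Sobolev embedding, this is a tame estimate. The resolvent identity gives continuity and differentiability, with
$$
\delta S=(I+\operatorname{Op}(\kappa))^{-1}\big(\delta S_0-\operatorname{Op}(\delta\kappa)S\big).
$$
Iterating this formula shows that all derivatives are tame. $\square$

**Lemma 5.** *Let Assumption 1 hold, and let $X$ be a closed ball in $(t,u)$-space. For $\theta$ in a neighbourhood of $0$, there are linear maps $R_\theta:C^\infty(U;\mathbb A)\to C^\infty(\mathbb R\times\mathbb R^{D-1})$ with*
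$$
\mathcal L_\theta R_\theta S=S\quad\text{on }U.
$$
*The function $R_\theta S$ vanishes for $t\notin I_0$, and $(\theta,S)\mapsto R_\theta S|_X$ is smooth tame.*

*Proof.* Let $\mathcal E$ be a tame linear extension operator from $U$ whose values are supported in the interior of $B=2U$. Use it to extend $\theta$ in the variable $y$. For small $\theta$, each $z_t=z(t,\cdot)$ is a diffeomorphism of $\mathbb R^D$ that equals the identity outside $B$.

*Step 1: an approximate inverse.* For smooth $S$ supported in $B$, define
$$
Q_\theta S(t,u)=(2\pi)^{-D}\int e^{i\eta\cdot u}\Big\langle b(t,\eta),\int e^{-i\eta\cdot P_tz(t,y')}S(y')\,dy'\Big\rangle d\eta .
$$
The inner integral is $\widehat{S_t}(P_t^\top\eta)$, where $S_t=(S/\det J_{z_t})\circ z_t^{-1}$. The family $(S_t)$ is supported in $B$ and is a smooth tame function of $(\theta,S)$.

Since $|P_t^\top\eta|\ge c|\eta|$, differentiation under the integral bounds $\|Q_\theta S\|_k$ by a constant times the $C^{k+D+1}$ norm of $(t,y)\mapsto S_t(y)$. The dependence on $(S_t)$ is linear, so $(\theta,S)\mapsto Q_\theta S|_X$ is smooth tame.

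*Step 2: the composition $\mathcal L_\theta Q_\theta$.* By (7) and (9), with $\tau_j=\tau_j(\zeta)$,
$$
\mathcal L_\theta Q_\theta S(y)=\frac1{(2\pi)^D}\sum_j\iint e^{i\zeta\cdot(z(\tau_j,y)-z(\tau_j,y'))}\,W(\tau_j,y)\,\langle c_j(\zeta),S(y')\rangle\,dy'\,d\zeta. \tag{10}
$$
We linearize the phase by Kuranishi's change of variables. Set
$$
G(t,y,y')=\int_0^1J_{z_t}\big(y'+s(y-y')\big)\,ds .
$$
Choose a smooth $0$-homogeneous cutoff $\sigma_j$ that is supported in $O_j$ and equals $1$ near $\operatorname{supp}c_j$. Define
$$
\Gamma_j(y,y',\zeta)=\zeta+\sigma_j(\zeta)\big(G(\tau_j(\zeta),y,y')^\top-I\big)\zeta .
$$
On $\operatorname{supp}c_j$, the phase in (10) equals $\Gamma_j\cdot(y-y')$.

We have $|\partial_\zeta\Gamma_j-I|\le C\|\theta\|_2$. For small $\theta$, the map $\Gamma_j(y,y',\cdot)$ is therefore a $1$-homogeneous diffeomorphism of $\mathbb R^D\setminus\{0\}$. Substituting $\xi=\Gamma_j(y,y',\zeta)$ gives $\mathcal L_\theta Q_\theta=\operatorname{Op}(a_\theta)$, where
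$$
a_\theta(y,y',\xi)S=\sum_j\frac{W(\tau_j(\zeta),y)\,\langle c_j(\zeta),S\rangle}{|\det\partial_\zeta\Gamma_j|}\bigg|_{\zeta=\Gamma_j^{-1}(y,y',\xi)} .
$$

To justify the substitution, insert the factor $e^{-\nu|\zeta|^2}$ in (10), which makes the integral absolutely convergent. After substitution, the $y'$-derivatives of this factor are bounded uniformly in $\nu$ and $\xi$. Integrating by parts $D+1$ times in $y'$ lets us send $\nu\to0$ by dominated convergence.

The amplitude $a_\theta$ is $0$-homogeneous, and $a_0=I$ by (8). Inverting $\Gamma_j$ amounts to inverting the diffeomorphism that it induces on the unit sphere. Hence $\theta\mapsto a_\theta$ is smooth tame on bounded sets of $(y,y')$.

*Step 3: removing the error.* Choose a cutoff $\chi$ supported in $B$ with $\chi=1$ on $U$. Choose a cutoff $\tilde\chi$ supported in $B_1=2B$ with $\tilde\chi=1$ on $B$. Put
$$
\kappa_\theta=\chi(y)\tilde\chi(y')(a_\theta-I).
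$$
Since $\kappa_0=0$, Lemma 4 applies for small $\theta$. Let
$$
\tilde S=(I+\operatorname{Op}(\kappa_\theta))^{-1}\mathcal ES .
$$
The defining equation shows that $\tilde S$ is supported in $B$, so $\tilde\chi\tilde S=\tilde S$. On $U$ we obtain
$$
\mathcal L_\theta Q_\theta\tilde S=\operatorname{Op}(a_\theta)\tilde S=\tilde S+\operatorname{Op}(\kappa_\theta)\tilde S=S .
$$
Both $\mathcal L_\theta$ and $S$ are real, so we may take $R_\theta S=\operatorname{Re}Q_\theta\tilde S$. $\square$

### 5.3. Proof of Theorem 2

**Proposition 1** (Hamilton, 1982, Theorem III.1.1.3). *Let $\mathcal P$ be a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space. Suppose that its derivative has a smooth tame family of right inverses. Then, for each $f_0$ in its domain, $\mathcal P$ has a smooth tame right inverse defined near $\mathcal P(f_0)$ that sends $\mathcal P(f_0)$ to $f_0$.*

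Spaces of smooth functions on closed balls, and finite products of them, are tame Fréchet spaces.

*Proof of Theorem 2.* Choose $\varrho>\max\{|M(t)y|:t\in[0,T],\ y\in U\}$. Take $\vartheta\in C_c^\infty((0,T)\times\mathbb R^{D-1})$ equal to $1$ on $I_0\times\{|u|\le\varrho\}$. Put $X_0=\operatorname{supp}\vartheta$, and let $X$ be a closed ball containing $X_0$ in its interior.

We add a second unknown $\lambda\in C^\infty(U)$, which temporarily allows the volume to change. Let
$$
(\mathcal I\lambda)(y)=\int_0^{y_1}\lambda(s,y_2,\dots,y_D)\,ds,\qquad \iota_\lambda(y)=y+(\mathcal I\lambda)(y)e_1 .
$$
For small $(\varepsilon,V,\lambda)$ with $V\in C^\infty(X)$, define
$$
\Phi_t=\varphi_t^{\vartheta V}\circ\iota_\lambda,\qquad \mathcal P(V,\lambda)=\Phi_T\in C^\infty(U;\mathbb R^D).
$$
Then $|\Phi_t|<\varrho$ on $U$. Since (6) is divergence-free, $\det J_{\Phi_t}=\rho:=1+\lambda$ for all $t$.

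The map $(V,\lambda)\mapsto\Phi\in C^\infty([0,T]\times U;\mathbb R^D)$ is smooth tame. To see this, let $f$ be the right side of (6). While $\|\Phi_t\|_1$ is bounded, the composition estimate gives
$$
\|f(t,\Phi_t)\|_k\le C_k\big(\|f\|_k+\|f\|_1\|\Phi_t\|_k\big).
$$
Grönwall's inequality then gives tame bounds in $y$, and the equation gives them in $t$. Derivatives with respect to $(V,\lambda)$ are given by variation of constants, which involves only smooth tame operations.

A variation $\delta V$ changes $f$ by $\operatorname{div}(\partial_vh\,\vartheta\,\delta V\,\Omega)$. Also $J_{\iota_\lambda}e_1=\rho e_1$. Variation of constants and (2) therefore give
$$
\rho\,J_{\Phi_T}^{-1}\,\delta\mathcal P=\operatorname{div}\mathcal L_\theta(\vartheta\,\delta V)+(\mathcal I\,\delta\lambda)\,e_1, \tag{11}
$$
where $\theta$ is determined by
$$
z(t,y)=M(t)^{-1}\Phi_t(y),\qquad W(t,y)=\rho\;\partial_vh\;J_{\Phi_t}^{-1}\Omega J_{\Phi_t}^{-\top}.
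$$
Here $\partial_vh$ is evaluated along the trajectory $\Phi_t(y)$.

The function $\theta$ is smooth tame in $(V,\lambda)$, is jointly continuous in $(\varepsilon,V,\lambda)$, and vanishes at $(0,0,0)$. So Lemma 5 applies for each fixed small $\varepsilon$ and all $(V,\lambda)$ near $0$.

Given $Z\in C^\infty(U;\mathbb R^D)$, put
$$
Y=\rho J_{\Phi_T}^{-1}Z,\qquad \delta\lambda=\operatorname{div}Y,\qquad
\delta V=R_\theta\,\mathcal S\big(Y-(\mathcal I\delta\lambda)e_1\big)\big|_X .
$$
The field $Y-(\mathcal I\delta\lambda)e_1$ is divergence-free. Moreover, $\vartheta=1$ at every point that contributes to (7). Thus (3), (11) and Lemma 5 give $\delta\mathcal P=Z$. This is a smooth tame family of right inverses.

By Proposition 1, every $\psi$ near $\mathcal P(0,0)=\varphi^0_T|_U$ equals $\mathcal P(V,\lambda)$ for some $(V,\lambda)$. Taking determinants gives $1+\lambda=\det J_\psi$. If $\det J_\psi=1$, then $\lambda=0$ and $\psi=\varphi_T^{\vartheta V}|_U$.

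Finally, integrate the tame derivative of the right inverse along the segment from $\varphi_T^0|_U$ to $\psi$. This gives the stated estimate for the potential $\vartheta V$. $\square$

### 5.4. Proof of Theorem 1

Clearly $\mathcal C_T(U)\subset\mathcal{VF}(U)$. Flow maps are embeddings with determinant $1$, so Lemma 2 identifies $\mathcal{VF}(U)$ when $U$ is a ball. It remains to realize a given $\psi\in\mathcal{VF}(U)$.

Take $B$ from Lemma 2, take $a$ from Lemma 1(2), and put $h=v$. Then (6) is equation (1) with
$$
F(t,u)=a(t)\cdot u-\partial_{u_{D-1}}V(t,u),
$$
and its unperturbed end map is the identity. Apply Theorem 2 on $B$ to each factor in a sufficiently fine factorization from Lemma 2. The resulting forces vanish near the ends of their time intervals, so they concatenate smoothly. This realizes $\psi$ in some time $T_0$.

It remains to adjust the time. The substitution $\tilde x(t)=s^{-(D-1)/2}x(st)$ preserves the form of (1), and acts on states by
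$$
\Delta_s=\operatorname{diag}\big(s^{\,j-(D+1)/2}\big)_{j=1}^D\in SL_D(\mathbb R).
$$
Thus, if $\Phi$ is realized on a set $U_1$ in time $T'$, then $\Delta_s\Phi\Delta_s^{-1}$ is realized on $\Delta_sU_1$ in time $T'/s$. In particular, by Lemma 1(2), the identity is realized in any positive time.

By Lemma 1(1), both $\Delta_2$ and $\Delta_2^{-1}$ are realized on all of $\mathbb R^D$, in times at most $T_1$, say. For $s=2^m$, the map $\Delta_s^{-1}\psi\Delta_s$ is therefore realized on $\Delta_s^{-1}U$ in time at most $T_0+2mT_1$. Hence $\psi$ is realized on $U$ in time at most
$$
2^{-m}(T_0+2mT_1).
$$
This is less than $T$ for large $m$, and we fill the remaining time with the identity. Finally, cut off $F$ in $u$ away from the trajectories starting in $U$. $\square$

*Proof of Corollary 1.* Apply Theorem 1 with $T=1$ to $\operatorname{diag}(e^{N'},1)\circ\psi$. Then $\psi$ is the time-one map of (4), with $\tilde F\in C_c^\infty$.

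By Hornik et al. (1990), we can choose sigmoid networks $f_j$ within $1/n$ of $\tilde F(j/n,\cdot)$ in $C^{k+1}$ on any fixed ball. Take this ball large enough to contain all intermediate values of $w$. This is possible because $|f_j|\le\|\tilde F\|_0+1$ on it.

The $k$-jet of the flow of (4) solves a smooth ordinary differential equation. Acting on $k$-jets, the modules (5) form a one-step method for that equation with local error $O(n^{-2})$. The usual global error estimate gives both claims. $\square$

### 5.5. Proof of Theorem 3

(1) In Fermi coordinates, $g_0=\mu(t,x)^2dt^2+dx^2$, with
$$
\mu(t,x)=1-\tfrac12K(t)x^2+O(x^3),
$$
where $K$ is the curvature along $c$. For $V$ supported in a fixed compact subset of $(0,T)\times\mathbb R$, and small $\varepsilon>0$, consider
$$
g=\big(1-2\varepsilon^2V(t,x/\varepsilon)\big)g_0 .
$$
For small $V$, this is a smooth metric on the whole surface. It agrees with $g_0$ near $\{t=0\}$.

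Unit covectors of $g$ with $p_t>0$ satisfy
$$
p_t=\mu\sqrt{1-2\varepsilon^2V-p_x^2}.
$$
With $t$ as time, the geodesic equations for $(x,p_x)$ are Hamilton's equations with Hamiltonian $-p_t$. In the variables $(x,p_x)=\varepsilon(q,p)$, after adding a constant, the Hamiltonian becomes $H(\varepsilon,t,q,p,V(t,q))$, where
$$
H(\varepsilon,t,q,p,v)=\varepsilon^{-2}\Big(1-\mu(t,\varepsilon q)\sqrt{1-\varepsilon^2p^2-2\varepsilon^2v}\Big).
$$
The bracket vanishes to second order at $\varepsilon=0$. So $H$ extends smoothly there, with
$$
H|_{\varepsilon=0}=\tfrac12p^2+\tfrac12K(t)q^2+v .
$$
This is system (6) with $D=2$ and
$$
A(t)=\begin{pmatrix}0&1\\-K(t)&0\end{pmatrix},\qquad h=H-\tfrac12p^2-\tfrac12K(t)q^2 .
$$

We check Assumption 1. The function $\zeta\cdot\gamma(t)=\zeta_2M_{11}(t)-\zeta_1M_{12}(t)$ is a nontrivial solution of the Jacobi equation $\ddot q+Kq=0$, so its zeros are simple. By Sturm's separation theorem, it has a zero in $(0,t_1]$. Since $W_0=\Omega$, Assumption 1 holds.

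Apply Theorem 2 on the closed unit disc $U$, fix one small $\varepsilon>0$, and put $U'=\varepsilon U$. This realizes $\psi$. The estimate in Theorem 2 gives $g\to g_0$.

(2) Factor the given map on a disc $B$ as in Lemma 2. Apply the argument above on $B$, with $\mu=\cos x$ and $T=2\pi$. The unperturbed end map is the identity, because the geodesics are great circles. Thus, for one fixed $\varepsilon$ and a sufficiently fine factorization, each of the $n$ factors is realized on a band of length $2\pi$.

Join these bands cyclically to form an annulus. Embed the annulus in the given surface, and extend the metric by a partition of unity. The first-return map to the rescaled disc over $t=0$ is the given map, conjugated by the scaling. $\square$

The remaining corollaries use the following result.

**Proposition 2** (Berger and Turaev, 2019). *The identity map of the closed disc is a $C^\infty$ limit of smooth area-preserving diffeomorphisms of the disc with positive entropy with respect to Lebesgue measure.*

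*Proof of Corollary 2.* For the first statement, apply Theorem 1 with $D=2$ and $T=1$, and extend $F$ periodically. For the second, apply Theorem 2 to the harmonic oscillator with $T=2\pi$ and $h=v$. Take the targets from Proposition 2, and extend $F=-\partial_xV$ periodically. $\square$

*Proof of Corollary 3.* The equator of the round sphere satisfies the hypothesis of Theorem 3(1), with $T=2\pi$ and $t_1=\pi$. Its Poincaré map is the identity. By Proposition 2, there are area-preserving diffeomorphisms $\psi_m$ of $U'$ with positive entropy that converge to the identity in $C^\infty$. Theorem 3 gives metrics $g_m\to g_0$ whose Poincaré maps on $U'$ are exactly $\psi_m$.

Since $\psi_m(U')=U'$, the orbits through $U'$ fill an invariant solid torus $\mathcal T_m$ of positive Liouville measure. On $\mathcal T_m$, Liouville measure is $dx\,dp_x\,ds$, where $s$ is arc length. The flow there is thus a suspension of $\psi_m$ with bounded return time.

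By Abramov's (1959) formula, the entropy of this suspension is the entropy of $\psi_m$ divided by the mean return time. It is therefore positive. Entropy is affine in the invariant measure, so the whole geodesic flow has positive Liouville entropy.

For large $m$, the metric $g_m$ has positive curvature. By the solution of Weyl's problem (Nirenberg, 1953), it is induced by a smooth strictly convex embedding of $S^2$ in $\mathbb R^3$. $\square$

## 6. Summary

A measure-preserving network of continuous depth, with one trained coordinate, represents every smooth divergence-free flow map exactly on a compact set. The main step is to invert the linearized flow map, which is a weighted back-projection, along all nearby flows. The same step realizes area-preserving maps by Newtonian forces and by Riemannian metrics, and it gives convex surfaces with positive Liouville entropy arbitrarily close to the round sphere in their intrinsic metric.

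Two questions remain open here. The first is exact realization by smooth potentials in two or more degrees of freedom, where Section 4.2 rules out a fixed loss of derivatives. The second is whether the metrics in Corollary 3 can be real-analytic.
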